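# Sample, Hold and Release: Stream Sampling for Frequency Cap Statistics with Optimal Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frequency cap statistic adds up, over a segment of keys, the frequency of each key truncated at $T$. If the data is first aggregated by key, a weighted sample of size $k$ estimates a segment of proportion $q$ with relative variance at most $1/(qk)$. For unaggregated streams, Cohen's bounds exceed this benchmark by a factor of $2.58$ in one pass and $1.58$ in two passes.

We reduce the factor to $1+o(1)$ in one pass, for caps and for every concave sublinear function. The estimates are nonnegative and exactly unbiased. The algorithm never stores more than $k$ keys, and the error term depends only on $k$.

We also determine the cost of serving all caps $T\in[a,b]$ from one sample. With two passes the factor is $(1+o(1))(1+\frac14\ln\frac ba)$, and this is optimal even on aggregated data. With one pass we obtain $(1+o(1))(1+\frac12\ln\frac ba)$.

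## 1 Introduction

An unaggregated stream consists of elements, each with a key $x\in\mathcal X$ and a positive weight. The *frequency* $w_x$ is the total weight that arrives with key $x$. For a segment $H\subseteq\mathcal X$, named at query time, we wish to estimate
$$Q(f,H)=\sum_{x\in H}f(w_x).$$
The central example is $\mathrm{cap}_T(w)=\min\{w,T\}$, which counts advertising opportunities when a user may be shown at most $T$ impressions. We call a nonzero $f$ *concave sublinear* if it is continuous, concave and nondecreasing, with $f(0)=0$. Besides caps, examples are $\ln(1+w)$ and $w^p$ for $0<p\le1$.

Let $q=Q(f,H)/Q(f,\mathcal X)$. Given the table of frequencies, sampling $k$ keys in proportion to $f(w_x)$ yields a coefficient of variation (CV) of at most $(qk)^{-1/2}$. Cohen [5] calls this the gold standard. We say that an estimator has *overhead* $C$ if it is nonnegative and unbiased and, for every stream and segment,
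$$\mathrm{Var}[\hat Q(f,H)]\le \frac Ck\,Q(f,H)\,Q(f,\mathcal X),\qquad\text{that is,}\qquad \mathrm{CV}^2\le\frac{C}{qk}.$$

The main results of [5] (Theorems 5.1 and 5.4) concern a scheme $\mathrm{SH}_\ell$ that caches $k$ keys. Let $\rho=\max\{T/\ell,\ell/T\}$ be the *disparity*. Up to a factor $k/(k-1)$, the overhead for $\mathrm{cap}_T$ is $\frac e{e-1}\rho$ with two passes and $\frac e{e-1}(1+\rho)$ with one. At $T=\ell$ the latter improves to $\frac{2e-1}{e-1}$.

This leaves two questions. Must a streaming algorithm lose a constant factor? And what is the least overhead of a sample that serves a whole range of caps?

### Contributions and Road Map

The table lists overheads, omitting factors $1+o(1)$ as $k\to\infty$.

| Statistics | Passes | Earlier | This paper | Lower bound |
|---|---|---|---|---|
| One cap | 1 | $2.58$ [5] | $1$ | $1$ |
| One concave sublinear $f$ | 2 | $1.58$ [5, 6, 15] | $1$, already in one pass | $1$ |
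| All $T\in[\ell/\rho,\ell\rho]$ | 2 | $1.58\rho$, or $O(1+\ln\rho)$ [5] | $1+\frac12\ln\rho$ | $1+\frac12\ln\rho$ |
| All $T\in[\ell/\rho,\ell\rho]$ | 1 | $1.58(1+\rho)$, or $O(1+\ln\rho)$ [5] | $1+\ln\rho$ | $1+\frac12\ln\rho$ |

The earlier logarithmic bounds combine several samples. In our results $k$ bounds the entire state at every moment, auxiliary sketches included. This matters because a much larger working memory would allow one to oversample and subsample at the end.

Section 3 presents the framework. It *releases* a cached record once enough further weight of its key has arrived. The cache occupancy then fluctuates indefinitely, so on long streams overflows do occur. Small hash-based sketches make an overflow unlikely at each fixed time, and a sketch of three keys removes the resulting bias exactly.

Section 4 treats a single statistic. Section 5 treats a range of caps and proves the lower bound. The longer calculations are in the appendices.

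## 2 Preliminaries

**Model.** The stream $(x_1,\omega_1),\dots,(x_m,\omega_m)$ is fixed in advance, and the algorithm does not know $m$. A *slot* holds at most one key and $O(1)$ numbers. We allow $k$ slots and $O(1)$ working registers. As in [5], numbers are exact reals, and perfectly random hashing and element scoring are primitives. We make no claim about running time.

**Positions and ages.** Let $w_x(t)$ be the frequency of $x$ after $t$ elements. Element $t$ occupies the *positions* $z=(x_t,u)$ with $w_{x_t}(t-1)<u\le w_{x_t}(t)$. Positions are ordered by element and then by $u$. Let $Z_t$ be the set of positions of the first $t$ elements, with Lebesgue measure.

The *age* of $z=(x,u)$ at time $t$ is $c_t(z)=w_x(t)-u$. For $\psi\ge0$ put
$$M_t[\psi]=\int_{Z_t}\psi(c_t(z))\,dz=\sum_x\int_0^{w_x(t)}\psi(c)\,dc.$$
This is nondecreasing in $t$, and each of its increments is monotone in $\psi$.

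**Soft functions.** A concave sublinear $f$ has right derivative $f'(c)=d+\mu((c,\infty))$ for some $d\ge0$ and some measure $\mu$. Hence $f(w)=dw+\int\mathrm{cap}_T(w)\,\mu(dT)$. Following [7, 8], define its soft version
$$g(w)=dw+\int T(1-e^{-w/T})\,\mu(dT),\qquad g'(c)=d+\int e^{-c/T}\mu(dT).$$
Comparing integrands gives
$$(1-1/e)f\le g\le f,\qquad f'\le e\,g'.\tag{1}$$
We write $F_t=M_t[f']$ and $G_t=M_t[g']$, so that $F_m=Q(f,\mathcal X)$.

**Poisson processes.** We use the marking theorem [14] and the following isometry [12, §II.3]. Let $\Pi$ be a unit-rate Poisson process on $Z_m\times(0,\infty)$. Let $\Psi(z,s)\ge0$ be predictable in the order of positions, with $\mathsf E\int(\Psi+\Psi^2)<\infty$. Then $\sum_\Pi\Psi-\int\Psi$ has mean zero and second moment $\mathsf E\int\Psi^2$.

**Parameters.** We take $L=0$ in Section 4 and $L=\ln(b/a)$ in Section 5. For $k\ge3$ set
$$\xi=\Big(\frac{\ln k+L}{k}\Big)^{1/3},\qquad r=\lceil\xi k\rceil,\qquad \delta=4\xi,\qquad \eta=k^{-4}e^{-4L}.$$
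We assume $\xi\le1/16$. Then $\delta\le1/4$, $4\le r\le k$, $e^{-r\delta^2/4}\le\eta$ and $r\sqrt\eta\le\xi$. All constants in $O(\cdot)$ are absolute.

## 3 Sampling framework

To see why we release records, consider unit elements and a fixed threshold in the framework of [5]. A key of frequency $w$ is included with probability $\Phi(w)=1-\mathsf E(1-p)^w$, where $p$ depends on its hash. Suppose that $T$ is an integer and $\Phi\le\tau\,\mathrm{cap}_T$. Then $\mathsf Ep\le\tau$ and $\Pr[p>0]\le\tau T$, so Jensen's inequality gives $\Phi(T)\le(1-(1-1/T)^T)\,\tau T$. Such inclusion probabilities miss proportionality by a factor that tends to $e/(e-1)$.

Our scheme has a cache, which takes almost all the memory, and auxiliary sketches, which we describe first. Different sketches use independent hash functions and randomness.

### 3.1 Probe sketches

The following is a Poisson-process form of the samplers for soft functions in [8, 15], extended to report a position.

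Fix $f$. The hash of a key $x$ defines a Poisson process of *probes* $(s,T)$ with intensity $ds\times T\mu(dT)$, where $s>0$ is the *score*. A probe *fires* at the points of a Poisson process of rate $1/T$ on the positions of $x$, drawn with fresh randomness. If $d>0$ we add probes that fire only once. These form a fresh Poisson process of intensity $d$ on pairs (position, score).

A *probe sketch of size $r$* keeps the $r$ lowest-scored probes that have fired. For each it stores the key, the score and the age of the last firing.

To score an element is to list the probes that fire in it, by increasing score, with their last firing positions. The first $r$ of these suffice for the update. A retained probe is recognized by its score, and a discarded probe can never return.

Let $\sigma_t$ be the $r$th lowest score at time $t$, with $\sigma_0=\infty$. Time $t$ is a *tick* if $\sigma_t<\sigma_{t-1}$. In particular, time $1$ is a tick.

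**Lemma 3.1.** *Fix $t\ge1$.*

1. *The $r$ retained last firing positions, listed by score, are independent with density $g'(c_t(z))/G_t$. They are independent of $\sigma_t$, and $G_t\sigma_t$ is distributed as a sum of $r$ independent unit exponentials.*
2. *For $0\le t'<t$, the probability of no tick in $(t',t]$ is $(G_{t'}/G_t)^r$.*

*Proof.* A probe $(s,T)$ of $x$ last fired at an age in $dc$, for $0<c<w_x(t)$, with probability $T^{-1}e^{-c/T}dc$. Integrate against $T\mu(dT)$ and add the probes that fire once. By the marking theorem, the pairs (score, last firing position) form a Poisson process of intensity $ds\times g'(c_t(z))\,dz$. This gives the first claim.

Now mark each fired probe instead by whether it had fired by time $t'$. These marks are independent, each with probability $G_{t'}/G_t$. There is no tick exactly when the $r$ lowest probes are all marked. ∎

### 3.2 Trackers

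Fix $0\le\psi\le f'$ and write $M_t=M_t[\psi]$. A *tracker* maintains a nondecreasing upper estimate of $M_t$ using two probe sketches of size $r$. The first serves only as a clock. From the threshold $\sigma_t$ and the positions $z_1,\dots,z_r$ of the second, compute
$$Y_t=\frac1r\sum_{i=1}^r\frac{\psi(c_t(z_i))}{g'(c_t(z_i))},\qquad X_t=\frac r{\sigma_t}(Y_t+8\delta).$$
Let $\hat M_t>0$ be the maximum of $X_{t'}$ over the ticks $t'\le t$ of the clock. A tracker uses $2r+1$ slots. Because it reads the estimate only at ticks, its error does not depend on the stream length.

**Lemma 3.2** (proof in Appendix A). *For each $t$, $\Pr[\hat M_t<M_t]\le5\eta$. Moreover, $\mathsf E(\hat M_m-M_m)^+\le80\,\xi F_m$.*

### 3.3 Fixed size stream sampling

A *profile* is a function $\theta_t(c)\ge0$, computed from trackers, that is nonincreasing in both $t$ and $c$ and has $M_t[\theta_t]<\infty$.

Let $\Pi$ be an independent unit-rate Poisson process on pairs (position, score). A point $(z,s)\in\Pi$ is *eligible at time $t$* if $z\in Z_t$ and $s<\theta_t(c_t(z))$. A point that has arrived and is not eligible never becomes eligible later.

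The cache stores at most $K$ eligible points, as records (key, age, score). We also run a probe sketch of size $3$, called the *audit*.

> **Algorithm 1: processing element $(x_t,\omega_t)$**
>
> 1. Update the trackers and compute $\theta_t$.
> 2. Add $\omega_t$ to the age of every record with key $x_t$. Release all records that are no longer eligible.
> 3. Scan the positions of the element in order, generating its eligible points one at a time. Insert them as long as the cache has fewer than $K$ records.
> 4. Update the audit. With each new last firing position, store a bit saying whether it is covered.

A position $z$ is *covered*, written $I(z)=1$, if the cache has fewer than $K$ records just before the scan reaches $z$. Otherwise $I(z)=0$. The covered positions of an element form an initial interval, so step 4 needs only one number from step 3.

We always take $K\ge r$, and we set $\Lambda=(1-\delta)K$.

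**Lemma 3.3.** *If $z$ belongs to element $t$, then $\Pr[I(z)=0]\le\Pr[M_t[\theta_t]>\Lambda]+\eta$.*

*Proof.* If $z$ is uncovered, at least $K$ points are eligible at time $t$. Given the profile, their number is Poisson with mean $M_t[\theta_t]$. When this mean is at most $(1-\delta)K$, the Chernoff bound is $e^{-K\delta^2/2}\le\eta$. ∎

### 3.4 Estimation

Write $c=c_m(z)$ and $\theta=\theta_m$. To estimate a number $Q$, we spread it over the positions. That is, we choose $\varphi(z)\ge0$ with $\int_{Z_m}\varphi=Q$, vanishing where $\theta(c)=0$. It may depend on the stream and on the profile. The estimator is
$$\hat Q=\sum_{(z,s)\text{ cached}}\frac{\varphi(z)}{\theta(c_m(z))}\;+\;\frac2\sigma\cdot\frac{(1-I(z^*))\,\varphi(z^*)}{g'(c_m(z^*))}.\tag{2}$$
Here $z^*$ is the position of the audit's lowest probe and $\sigma$ is its third lowest score. The function $g$, and $G_m$ below, are those of the audit.

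**Lemma 3.4.** *The estimate $\hat Q$ is nonnegative and unbiased. Suppose that $\varphi\le\bar\varphi$ for a deterministic $\bar\varphi$, and that $\Pr[I(z)=0]\le\pi$ for all $z$. Then*
$$\mathrm{Var}[\hat Q]\le\mathsf E\int\frac{\varphi(z)^2}{\theta(c)}\,dz+2\pi G_m\int\frac{\bar\varphi(z)^2}{g'(c)}\,dz.\tag{3}$$

*Proof.* Call the two terms of (2) $A$ and $A'$. We may assume that the right side of (3) is finite, as it is in our applications.

Condition on the profile. A point that is eligible at time $m$ has been eligible since it arrived. It is therefore cached exactly when its position is covered. The indicator $I(z)$ depends only on points before $z$. Apply the isometry to
$$\Psi(z,s)=I(z)\,\mathbf 1[s<\theta(c)]\,\varphi(z)/\theta(c).$$
It shows that $A-\int I\varphi$ has mean zero and second moment at most $\int\varphi^2/\theta$.

Now condition on the profile and on $\Pi$, both of which are independent of the audit's probes. Lemma 3.1 gives $\mathsf E[2/\sigma]=G_m$ and $\mathsf E[4/\sigma^2]=2G_m^2$. So $A'$ has conditional mean $\int(1-I)\varphi$ and conditional second moment $2G_m\int(1-I)\varphi^2/g'$. Thus
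$$\hat Q-Q=\Big(A-\int I\varphi\Big)+\Big(A'-\int(1-I)\varphi\Big)$$
is a sum of two uncorrelated terms of mean zero. Taking expectations gives (3). ∎

## 4 Samples for one statistic

Given $f$, run one tracker with $\psi=f'$ and an audit for $f$. Set
$$K=k-2r-4,\qquad \theta_t(c)=\Lambda f'(c)/\hat M_t.$$
To estimate $Q(f,H)$, use $\varphi(z)=f'(c)$ on positions of keys in $H$ and zero elsewhere. Each cached record in $H$ then contributes $\hat M_m/\Lambda$. For $f=\mathrm{cap}_T$, a record is released at the latest when $T$ further units of its key have arrived.

A second pass supplies $w_x$ for every stored key. We can then estimate another statistic $Q(h,H)$, where $h\ge0$ and $h(0)=0$, by using $\varphi(z)=h(w_x)f'(c)/f(w_x)$ on $H$.

**Theorem 4.1** (proof in Appendix B). *Let $f$ be concave sublinear and let $k$ exceed an absolute constant. The scheme uses at most $k$ slots, and its 1-pass estimator of $Q(f,H)$ has overhead*
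$$1+O\big((\ln k/k)^{1/3}\big).$$
*Its 2-pass estimator of $Q(h,H)$ has overhead at most $\rho$ times this bound, where $\rho=\sup_{w>0}\frac{h(w)}{f(w)}\cdot\sup_{w>0}\frac{f(w)}{h(w)}$.*

For $f=\mathrm{cap}_\ell$ and $h=\mathrm{cap}_T$ we have $\rho=\max\{T/\ell,\ell/T\}$. The theorem therefore removes the factor $e/(e-1)$ from the 2-pass bound of [5] at every disparity. At $T=\ell$ it reaches the gold standard in one pass.

## 5 Multi-objective samples

We now fix $0<a<b$ and tune one sample to all caps in $[a,b]$. Recall that $L=\ln(b/a)$, and put $\varepsilon=\xi+\sqrt{L\xi}$. This tends to zero whenever $k/(1+L)^4\to\infty$.

**Theorem 5.1** (proof in Appendix C). *Suppose that $\varepsilon$ is below a suitable absolute constant. There are schemes with at most $k$ slots whose estimators of $Q(\mathrm{cap}_T,H)$, for every $T\in[a,b]$, have overhead*
$$(1+O(\varepsilon))\Big(1+\frac L4\Big)\ \text{ with two passes},\qquad (1+O(\varepsilon))\Big(1+\frac L2\Big)\ \text{ with one pass}.$$
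*The second pass only computes the frequencies of the stored keys.*

### 5.1 Sampling algorithm

Let $\gamma=1/4$ for two passes and $\gamma=1/2$ for one. Put $J=\lceil\sqrt{L/\xi}\,\rceil$, $T_{-1}=0$, and $T_j=ae^{jL/J}$ for $0\le j\le J$.

*Class* $j$ is the age interval $[T_{j-1},T_j)$. The classes have *budgets* $B_0=1$ and $B_j=\gamma L/J$ for $j\ge1$, which sum to $1+\gamma L$.

For class $j$, run a tracker with $f=\mathrm{cap}_{T_j}$ and with $\psi$ the indicator of the class. Suppressing the time, we write $M_j$ for the tracked *mass* and $\hat M_j$ for its estimate. Run the audit for $\mathrm{cap}_b$, and set
$$K=k-(J+1)(2r+1)-3,\qquad\kappa=\Lambda/(1+\gamma L).$$

We would like to sample class $j$ at a rate proportional to $B_j/\hat M_j$. These ratios need not decrease with age, so we pool them as in isotonic regression [3]. Take the least concave majorant of the points
$$\Big(\sum_{i\le j}\hat M_i,\ \sum_{i\le j}B_i\Big),\qquad -1\le j\le J.$$
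Let $v_j>0$ be its slope between the abscissas of points $j-1$ and $j$. Define $\theta_t=\kappa v_j$ on class $j$, and $\theta_t(c)=0$ for $c\ge b$.

The edges of the majorant divide the classes into *blocks*. On a block, $v_j$ equals the block's budget divided by its estimated mass. It is at least the same ratio taken over any prefix of the block.

**Lemma 5.2.** *The function $\theta_t$ is a profile, and $\Pr[M_t[\theta_t]>\Lambda]\le5(J+1)\eta$ for each $t$.*

*Proof.* Concavity makes $v_j$ nonincreasing in $j$. All the points lie on or below the line that supports the block of $j$. So chords that start at the block's left end have slope at most $v_j$, and chords that finish at its right end have slope at least $v_j$. Therefore
$$v_j=\min_{i\le j}\ \max_{i'\ge j}\ \frac{B_i+\dots+B_{i'}}{\hat M_i+\dots+\hat M_{i'}},$$
which is nonincreasing in time.

If $\hat M_j\ge M_j$ for all $j$, then $M_t[\theta_t]\le\kappa\sum_jv_j\hat M_j=\kappa\sum_jB_j=\Lambda$. Lemma 3.2 and a union bound finish the proof. ∎

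### 5.2 Estimation

With one pass, use (2) with $\varphi(z)=\mathbf 1[c<T]$ on keys in $H$. With two passes, use
$$\varphi(z)=\frac{\mathrm{cap}_T(w_x)\,\theta(c)}{P(w_x)}\quad\text{on keys in }H,\qquad\text{where } P(w)=\int_0^w\theta(c)\,dc.$$
In both cases $\varphi$ integrates to $\mathrm{cap}_T(w_x)$ over the positions of each $x\in H$.

The next lemma is the source of the constants $1/4$ and $1/2$. All quantities are taken at time $m$. Write
$$F(T)=Q(\mathrm{cap}_T,\mathcal X),\qquad V(w)=\int_0^w\frac{dc}{\theta(c)},\qquad\Delta_j=\sum_{i\le j}(\hat M_i-M_i)^+.$$
Note that $F$ is concave and $M_j=F(T_j)-F(T_{j-1})$.

**Lemma 5.3.** *For every $j\ge0$,*
$$\frac{T_j}{P(T_j)}\le\frac{F(T_j)+\Delta_j}{\kappa}\quad\text{if }\gamma=\tfrac14,\qquad\quad\frac{V(T_j)}{T_j}\le\frac{F(T_j)+2\Delta_j}{\kappa}\quad\text{if }\gamma=\tfrac12.$$

*Proof.* Cut $[0,T_j)$ at the block boundaries, obtaining $0=\alpha_0<\dots<\alpha_n=T_j$. Each piece is a block or a prefix of one. Let piece $i$ have budget $\beta_i$, mass $D_i$ and estimated mass $\hat D_i$. Then $\theta\ge\kappa\beta_i/\hat D_i$ on piece $i$. Also $\beta_1\ge1$, and $\beta_i=\gamma\ln(\alpha_i/\alpha_{i-1})$ for $i\ge2$.

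Let $\gamma=1/4$. We have
$$(\sqrt{\alpha_i}-\sqrt{\alpha_{i-1}})^2\le(\alpha_i-\alpha_{i-1})\beta_i.$$
For $i=1$ this says $\beta_1\ge1$. For $i\ge2$ it is the Cauchy–Schwarz inequality for $\int_{\alpha_{i-1}}^{\alpha_i}dc/(2\sqrt c)$. A second use of Cauchy–Schwarz gives
$$P(T_j)\ge\kappa\sum_i\frac{(\sqrt{\alpha_i}-\sqrt{\alpha_{i-1}})^2}{\hat D_i}\ge\frac{\kappa T_j}{\sum_i\hat D_i}\ge\frac{\kappa T_j}{F(T_j)+\Delta_j}.$$

Let $\gamma=1/2$. Now $(\alpha_i-\alpha_{i-1})/\beta_i\le\alpha_i+\alpha_{i-1}$. For $i=1$ this again says $\beta_1\ge1$. For $i\ge2$ it follows from $\ln y\ge2(y-1)/(y+1)$ for $y\ge1$. Hence
$$\kappa V(T_j)\le\sum_i(\alpha_i+\alpha_{i-1})\hat D_i\le\sum_i(\alpha_i+\alpha_{i-1})D_i+2T_j\Delta_j.$$
Let $N(c)=D_i/(\alpha_i-\alpha_{i-1})$ on piece $i$. It is nonincreasing because $F$ is concave. By Chebyshev's integral inequality, the last sum satisfies
$$\sum_i(\alpha_i+\alpha_{i-1})D_i=\int_0^{T_j}2c\,N(c)\,dc\le T_j\int_0^{T_j}N(c)\,dc=T_jF(T_j).\qquad∎$$

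As with the sampling closure of [6], the guarantee extends to mixtures.

**Corollary 5.4.** *The overheads of Theorem 5.1 hold for every $f=\int_{[a,b]}\mathrm{cap}_T\,\nu(dT)$ with $\nu$ a finite measure. If all positive frequencies lie in $[a,b]$, they hold for every concave sublinear $f$.*

*Proof.* Integrate the estimates against $\nu$, and let $C$ be the overhead for caps. By Minkowski's inequality and Cauchy–Schwarz, the standard deviation is at most
$$\int\sqrt{C\,Q(\mathrm{cap}_T,H)F(T)/k}\ \nu(dT)\le\sqrt{C\,Q(f,H)\,Q(f,\mathcal X)/k}.$$
On $\{0\}\cup[a,b]$, a cap below $a$ is a multiple of $\mathrm{cap}_a$. A cap above $b$ and the identity both equal $\mathrm{cap}_b$ there. This gives the second claim. ∎

### 5.3 Lower bound

**Theorem 5.5.** *Fix $k$ and $0<a\le b$. Suppose that a scheme with full access to the aggregated data selects a set $S$ of keys with $\mathsf E|S|\le k$. Suppose that its estimate for a segment $\{x\}$ is zero when $x\notin S$. If it has overhead $C$ for every $T\in[a,b]$, then $C\ge1+\frac14\ln(b/a)$.*

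*Proof.* Let $W\in[a,b]$ be a random variable with $\Pr[W>u]=\frac12\sqrt{a/u}$ for $a\le u<b$. For $T\in[a,b]$, integrating the tail gives $\mathsf E\min\{W,T\}=\sqrt{aT}$. It also gives
$$\mathsf E\sqrt{W/a}=1+\int_a^b\frac{du}{4u}=1+\frac14\ln\frac ba.$$
Take $n$ keys whose frequencies are the $i/(n+1)$ quantiles of $W$. As $n\to\infty$, $F(T)/n\to\sqrt{aT}$ uniformly on $[a,b]$.

Query the segment $\{x\}$ with $T=w_x$. Its proportion is $q_x=w_x/F(w_x)\le b/(na)$. By Cauchy–Schwarz, as in [6, Theorem 3.1],
$$\Pr[x\in S]\ge\frac1{1+\mathrm{CV}^2}\ge\frac{kq_x}{kq_x+C}.$$
Summing over $x$ gives $C+kb/(na)\ge\sum_xq_x$. The right side tends to $\mathsf E[W/\sqrt{aW}]=1+\frac14\ln(b/a)$. ∎

Thus the 2-pass overhead in Theorem 5.1 is asymptotically optimal. The case $a=b$ is the familiar optimality of the gold standard, which Theorem 4.1 attains.

## 6 Related Work

The closest work is Cohen's [5], which builds on sample and hold [10, 11]. We take from it the problem, the benchmark and the continuous treatment of weights.

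Cohen [7] approximates concave sublinear functions by soft ones. Cohen and Geri [8] give composable 2-pass samples of expected size $O(k)$, with overhead about $4(e/(e-1))^2$ for general concave sublinear functions. Pettie and Wang [15] sample exactly by any soft function. Together with (1) and the disparity bound in [6, Theorem 2.1], their sampler gives overhead $e/(e-1)$ in two passes. Our probe sketches come from this line of work, but they occupy a vanishing share of the memory. Recent papers extend the soft-function approach to resettable streams [9] and to set streams [2].

Sampling a position and counting the later occurrences of its key goes back to Alon, Matias and Szegedy [1]. Jayaram, Woodruff and Zhou [13] accept such a position in proportion to an increment of $f$. Their general space bound grows with $m/Q(f,\mathcal X)$. For distinct counting, the algorithm of Chakraborty, Vinodchandran and Meel [4] drops a cached key when it recurs, and its buffer bound grows with $\log m$. Our release rule is related to both ideas.

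Cohen [6] develops multi-objective samples of aggregated data, including samples for all caps with logarithmic overhead. That paper also proves the inclusion bound used in Theorem 5.5. We add the exact worst-case overhead for a range of caps, and a way to attain it without aggregation.

### Conclusion

For one concave sublinear statistic in one pass, and for a range of caps in two passes, streaming has the same worst-case variance as sampling from the aggregated table, up to a factor $1+o(1)$.

The improvement is asymptotic. Our error terms decay slowly, and we claim no advantage over $\mathrm{SH}_\ell$ for small $k$. Our sampling pass is also sequential, whereas the 2-pass sketches of [5, 8] are mergeable. For a range of caps in one pass, the best coefficient of $\ln(b/a)$ lies between $1/4$ and $1/2$ and remains open.

## Appendix A: Tracker analysis

We prove Lemma 3.2. Put $y_t=M_t/G_t$ and $\Gamma_t=G_t\sigma_t/r$, so that $X_t=G_t(Y_t+8\delta)/\Gamma_t$. By (1), $y_t<2$. By Lemma 3.1 and (1), $Y_t$ is an average of $r$ independent variables in $[0,e]$ with mean $y_t$.

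Call $t$ *good* if $|Y_t-y_t|\le\delta$ and $|\Gamma_t-1|\le\delta$, and *bad* otherwise. Hoeffding's inequality and the Chernoff bound for sums of exponentials give
$$\Pr[t\text{ is bad}]\le2e^{-2r\delta^2/e^2}+2e^{-r\delta^2/4}\le4\eta.$$
At a good time, $X_t/G_t$ lies between $(y_t+7\delta)/(1+\delta)$ and $(y_t+9\delta)/(1-\delta)$. Since $y_t<2$ and $\delta\le1/4$, this implies
$$M_t+4\delta G_t\le X_t\le M_t+15\delta G_t.\tag{4}$$

**Underestimation.** Fix $t\ge1$. Let $t_0\ge0$ be the last time with $G_{t_0}<(1-\delta)G_t$, and let $t'$ be the last tick of the clock up to $t$. By Lemma 3.1,
$$\Pr[t'\le t_0]\le(1-\delta)^r\le\eta.$$
The clock is independent of the second sketch, so $t'$ is bad with probability at most $4\eta$.

Outside these two events $G_{t'}\ge(1-\delta)G_t$. Since $\psi\le eg'$,
$$M_t-M_{t'}\le e(G_t-G_{t'})\le\frac{e\delta}{1-\delta}\,G_{t'}\le4\delta G_{t'}.$$
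Then (4) gives $\hat M_t\ge X_{t'}\ge M_t$.

**Overestimation.** By (4),
$$(\hat M_m-M_m)^+\le15\delta G_m+\sum_{\text{bad ticks }t}X_t.$$
We always have $X_t\le5G_t/\Gamma_t$, and $\mathsf E\,\Gamma_t^{-2}=r^2/((r-1)(r-2))\le4$. Cauchy–Schwarz therefore gives
$$\mathsf E\big[X_t\,\mathbf 1[t\text{ is bad}]\big]\le20\sqrt\eta\,G_t.$$
Independently of this, $t$ is a tick with probability $1-(G_{t-1}/G_t)^r\le r(G_t-G_{t-1})/G_t$. The sum over $t$ telescopes, and
$$\mathsf E(\hat M_m-M_m)^+\le(15\delta+20r\sqrt\eta)\,G_m\le80\,\xi F_m.\qquad∎$$

## Appendix B: Variance for one statistic

We prove Theorem 4.1. The cache, the tracker and the audit use $K+(2r+1)+3=k$ slots, and $\Lambda=(1-O(\xi))k$. Since $M_t[\theta_t]=\Lambda F_t/\hat M_t$, Lemmas 3.2 and 3.3 allow $\pi=6\eta$.

Take $\varphi=\bar\varphi=h(w_x)f'(c)/f(w_x)$ on $H$. It integrates to $Q(h,H)$. For $h=f$ it does not involve $w_x$, and it gives the 1-pass estimator.

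Put $R=\sum h(w_x)^2/f(w_x)$, summed over the keys of $H$ with $w_x>0$. Integrating key by key and using (1),
$$\int\frac{\varphi^2}{\theta}=\frac{\hat M_m}{\Lambda}R,\qquad\int\frac{\varphi^2}{g'}\le eR.$$
Lemmas 3.2 and 3.4 now give
$$\mathrm{Var}[\hat Q]\le RF_m\Big(\frac{1+80\xi}{\Lambda}+12e\eta\Big)=\frac{1+O(\xi)}{k}\,RF_m.$$
Finally, $R\le\sup(h/f)\,Q(h,H)$ and $F_m\le\sup(f/h)\,Q(h,\mathcal X)$. ∎

## Appendix C: Variance for a range of caps

We prove Theorem 5.1. The choice of $K$ makes the total number of slots $k$. The choice of $J$ gives $(J+1)\xi\le2\varepsilon$ and $L/J\le\varepsilon$. Hence $\Lambda=(1-O(\varepsilon))k$, and for small $\varepsilon$ we have $K\ge r$ and $J\le k$. Lemmas 3.3 and 5.2 allow $\pi=(5J+6)\eta$.

Fix $T\in[a,b]$ and write $Q=Q(\mathrm{cap}_T,H)$. Let $j\ge0$ be the least index with $T_j\ge T$. By concavity, $F(T_j)\le e^{\varepsilon}F(T)$. We bound the two terms of (3).

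**The cache, two passes.** The function $P$ is concave and nondecreasing, with $P(0)=0$. So for all $w>0$,
$$\frac{\mathrm{cap}_T(w)}{P(w)}\le\frac T{P(T)}\le\frac{T_j}{P(T_j)}.$$
Therefore
$$\int\frac{\varphi^2}{\theta}=\sum_{x\in H,\ w_x>0}\frac{\mathrm{cap}_T(w_x)^2}{P(w_x)}\le Q\,\frac{T_j}{P(T_j)}.$$

**The cache, one pass.** The function $V$ is convex on $[0,b]$, with $V(0)=0$. Therefore
$$\int\frac{\varphi^2}{\theta}=\sum_{x\in H}V(\mathrm{cap}_T(w_x))\le Q\,\frac{V(T_j)}{T_j}.$$

By Lemma 3.2, $\mathsf E\Delta_j\le80(J+1)\xi F(T_j)\le160\,\varepsilon F(T_j)$. In both cases Lemma 5.3 thus gives
$$\mathsf E\int\frac{\varphi^2}{\theta}\le\frac{(1+320\varepsilon)e^\varepsilon}{\kappa}\,Q\,F(T)=(1+O(\varepsilon))\,\frac{1+\gamma L}{k}\,Q\,F(T).$$

**The audit.** The profile is constant and maximal on $[0,a)$, so $P(w)\ge\theta(c)\min\{w,a\}$ for all $c$. Both choices of $\varphi$ are thus bounded by
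$$\bar\varphi(z)=\frac{\mathrm{cap}_T(w_x)}{\min\{w_x,a\}}\,\mathbf 1[x\in H,\ c<b].$$
For $c<b$ we have $g'(c)=e^{-c/b}\ge1/e$. Hence
$$\int\frac{\bar\varphi^2}{g'}\le e\sum_{x\in H,\ w_x>0}\frac{\mathrm{cap}_T(w_x)^2\min\{w_x,b\}}{\min\{w_x,a\}^2}\le e\cdot\frac Ta\cdot\frac ba\cdot Q.$$
Also $G_m\le F(b)\le(b/T)F(T)$. The second term of (3) is therefore at most
$$2e\,(5J+6)\,\eta\,e^{2L}\,Q\,F(T)=O(k^{-3})\,Q\,F(T).$$

Adding the two terms gives overhead $(1+O(\varepsilon))(1+\gamma L)$. ∎
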